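# Two Rounds of Sampling Are Minimax Optimal for Distributionally Robust Reinforcement Learning under Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Roch, Atia and Wang (2025) showed that $\tilde O(SA\mathcal H^2/\epsilon^2)$ samples suffice to learn an $\epsilon$-optimal robust average reward policy when each state-action pair has its own total variation ball and the bias span bound $\mathcal H$ is known. We study the larger family of total variation sets in which actions may share a budget $R$. For $s$-rectangular sets, we determine the minimax sample complexity up to logarithms, jointly in the accuracy, the budget, the robust bias span $H$ and the number of sampling rounds. **One round:** the complexity is $\tilde\Theta\big(SA(H+\min\{R,1/R\}H^2)/\epsilon^2\big)$. **Two or more rounds:** it is $\tilde\Theta(SAH/\epsilon^2)$, as for non-robust MDPs. The best earlier bound for these sets is $\tilde O(SAH^2/(p_\wedge^2\epsilon^2))$, where $p_\wedge$ is the smallest positive transition probability. Our algorithm runs in polynomial time and needs neither a unichain assumption nor the span as an input.

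## 1. Introduction

A policy trained in a simulator may fail when the real dynamics differ from the simulated ones. Robust reinforcement learning (RL) protects against this by optimizing the worst case over an uncertainty set of transition kernels (Iyengar, 2005). For systems that operate indefinitely, the natural objective is the worst-case average reward.

Roch et al. (2025) reduced this problem to a discounted one. Their Theorem 4.4 gives a sample complexity of $\tilde O(SA\mathcal H^2/\epsilon^2)$ for unichain models with $(s,a)$-rectangular sets. For total variation (TV) balls, Yang et al. (2026) then obtained the minimax rate, which is linear in the span when all balls have the same radius. Both methods draw equally many samples from every state-action pair.

An $(s,a)$-rectangular adversary can attack all actions at full strength simultaneously. In the less conservative $s$-rectangular model (Wiesemann et al., 2013), it must divide one budget among them. Here the best average reward guarantee is quadratic in the span and depends on the smallest transition probability (Lu et al., 2026). The difficulty is that heavily attacked actions can be much harder to evaluate, and the learner does not know in advance which ones they are.

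We resolve this case with a theorem that covers both forms of rectangularity. Our contributions are the following.

**Reduction to threshold tests:** We replace the discounted problem by tests that compare the budget with the attack needed to hold every action below a target gain. Estimation errors in these attacks average out across actions.

**An optimal two-round algorithm:** One uniform round and one targeted round achieve $\tilde O(SAH/\epsilon^2)$. This holds for every budget and accuracy, with no additional burn-in term.

**Matching lower bounds:** For $s$-rectangular sets, further rounds cannot improve this rate. A single round costs an extra factor of order $1+\min\{R,1/R\}H$, and we attain that rate too.

## 2. Preliminaries and Problem Formulation

**Robust average reward MDPs (AMDPs).** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. The reward $r(s,a)\in[0,1]$ is known, and the nominal kernel $\mathsf P=(\mathsf P_s^a)$ is unknown. The actions are partitioned into blocks of equal size $k$. For a known budget $R\in(0,k]$, let $\mathcal P=\prod_s\mathcal P_s$, where

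$$
\mathcal P_s=\Big\{(q_a)_{a\in\mathcal A}\in\Delta(\mathcal S)^{\mathcal A}:\ \sum_{a\in I}\mathrm{TV}(q_a,\mathsf P_s^a)\le R\ \text{ for every block } I\Big\}.
$$

The case $k=1$ is the TV model of Roch et al. (2025), and $k=A$ is the standard $s$-rectangular model. We write

$$
\sigma=R/k,\qquad \rho=\min\{R,1\},\qquad R_*=\min\{R,1/R\}.
$$

The robust gain of a stationary randomized policy is

$$
g^\pi=\min_s\ \inf_{\mathsf Q_0,\mathsf Q_1,\ldots\in\mathcal P}\ \liminf_{T\to\infty}\frac1T\,\mathbb E\Big[\sum_{t<T}r(s_t,a_t)\,\Big|\,s_0=s\Big].
$$

A policy is $\epsilon$-optimal if $g^\pi\ge g^*-\epsilon$, where $g^*=\sup_\pi g^\pi$.

**Sampling rounds.** A generative model returns independent draws from any $\mathsf P_s^a$. In each round the learner chooses how many samples to draw from each pair, using only the data of earlier rounds. It finally outputs a stationary randomized policy.

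**Attacks.** For $f:\mathcal S\to\mathbb R_+$ and $b\ge0$, define

$$
\phi_{s,a}^b(f)=\int_0^\infty\big(\mathsf P_s^a\{f>t\}-b\big)_+\,dt .
$$

This is the mean of $f$ at the next state after the top $b$ of the probability mass has been given the value zero. Let $B$ be the set of $b\in\mathbb R_+^{\mathcal A}$ whose sum over each block is at most $R$.

We write $x\wedge y=\min\{x,y\}$ and $\mathbf{Sp}(h)=\max h-\min h$. Tildes hide polylogarithmic factors in $S,A,H,1/\epsilon$ and the inverse failure probability.

## 3. Reduction Framework for Robust AMDPs

The robust Bellman operator is $\mathbf Th(s)=\min_{q\in\mathcal P_s}\max_a\{r(s,a)+q_ah\}$. A positive TV budget makes its optimality equation solvable without chain assumptions (Wang & Si, 2025; Lu et al., 2026). We include a short proof.

**Lemma 3.1.** *The equation $\mathbf Th=g^*+h$ has a solution. Any solution $(g,h)$ of $\mathbf Th=g+h$ with scalar $g$ has $g=g^*$ and $\mathbf{Sp}(h)\le1/\sigma$.*

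**Definition 3.2.** Fix a solution $h$ of least span, with $\min h=0$. The robust bias span is $H=\max\{1,\mathbf{Sp}(h)\}$.

Thus $H\le1/\sigma$. In the setting of Roch et al. (2025), also $H\le\max\{1,\mathcal H\}$ (Yang et al., 2026, Appendix A.4).

Fix $n=2^L$ with an integer $L\ge1$, and fix $\delta\in(0,1)$. Suppose the empirical kernel $\hat{\mathsf P}$ is built from $N(s,a)\ge n$ samples per pair. Set

$$
\iota=\log\frac{10SA^2n^7}{\delta},\qquad \beta=\frac{10\iota}{n},\qquad \xi_s(b)=\Big(\beta\sum_a\frac{n\,b_a}{N(s,a)}+\beta^2\Big)^{1/2}.
$$

A *cap* is a number $M\in\{1,2,4,\ldots\}$ with $e_M:=\sqrt{\beta M}\le1/20$. For each cap, let

$$
\mathcal G_M=\{0,1/n,\ldots,M\},\qquad \Psi_M(x)=x+10e_Mx^2/M .
$$

Thresholds $\theta$ range over $\mathcal T=\{0,1/n,\ldots,1-1/n\}$. For $f\in\mathcal G_M^{\mathcal S}$ and $c\ge0$, the empirical attack needed to lower the mean of $f$ to $c$ is

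$$
\hat b_{s,a}(f,c)=\max_{x\in\mathcal G_M\setminus\{0\}}\Big(\frac{\hat{\mathsf P}_s^a(f\wedge x)-c}{x}\Big)_+ . \tag{1}
$$

**Definition 3.3 (Threshold test).** Put $c_a=f(s)+\theta-r(s,a)$. State $s$ *passes* for $(f,\theta)$ in either of two cases, each of which specifies an action distribution $\pi_s$.

1. Some $c_a$ is negative. Then $\pi_s$ plays that action.
2. All $c_a\ge0$, and for some block $I$ the vector $\hat b=(\hat b_{s,a}(f,c_a)\mathbf 1\{a\in I\})_a$ satisfies $\|\hat b\|_1\ge R+\xi_s(\hat b)$. Then $\pi_s(a)\propto\mathbf 1\{\hat b_a>0\}/\Psi_M(\hat x_a)$, where $\hat x_a$ attains (1).

Every partial derivative of $\xi_s$ is at most $1/2$. Hence the test is *monotone*: a state still passes if $\theta$ decreases or $f$ increases at other states.

Call $f\in\mathcal G_M^{\mathcal S}$ *feasible* if every state with $f(s)>0$ passes. Feasible functions are closed under pointwise maxima, so there is a greatest one, $f^{M,\theta}$. It is nonincreasing in $\theta$. To compute it, start from $f\equiv M$ and repeatedly lower a positive failing coordinate by $1/n$. This takes at most $SMn$ steps.

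The pair $(M,\theta)$ is *accepted* if all states pass for $(f^{M,\theta},\theta)$. The *reduction* selects an accepted pair maximizing $\theta-32e_M$. It returns $\hat\pi=(\pi_s)_s$ and $\hat g=(\theta-32e_M)_+$. If no pair is accepted, it returns any policy and $\hat g=0$.

The next definition is the counterpart of the test in the true model.

**Definition 3.4.** For $u\ge0$, a *witness* for $(u,\theta)$ at $s$ is a vector $b\ge0$, supported on one block, such that $\|b\|_1\ge R$ and

$$
r(s,a)+\phi_{s,a}^{b_a}(u)\ge\theta+u(s)\qquad\text{whenever } b_a>0 .
$$

It is *safe* if $\|b\|_1\ge R+2\xi_s(b)$.

**Theorem 3.5 (Reduction Framework).** *For fixed sample sizes, each of the following statements holds with probability at least $1-\delta/5$.*

*(a) For all $M,\theta$, every state that passes for $(f,\theta)$ with $f=f^{M,\theta}$ satisfies*

$$
\sum_a\pi_s(a)\big[r(s,a)+\phi_{s,a}^{b_a}(\Psi_M(f))\big]\ge\theta-32e_M+\Psi_M(f(s))\quad\text{for all } b\in B. \tag{2}
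$$

*Consequently $g^{\hat\pi}\ge\hat g$.*

*(b) Let a cap $M$, a function $u\in[0,M/2]^{\mathcal S}$ and $\theta_0\in[0,1]$ be fixed before sampling. If $(u,\theta_0)$ has a safe witness wherever $u>0$, then $f^{M,\theta}\ge u-1/n$ for all thresholds $\theta\le\theta_0-22e_M$. If it has one at every state, then $\hat g\ge\theta_0-55e_M$.*

It remains to choose sample sizes for which some function has safe witnesses at a threshold close to $g^*$.

## 4. Sample Complexity for Robust RL under Average Reward

The first round may leave $g^*$ very uncertain, and the attacked actions depend on it. Each state therefore selects polylogarithmically many thresholds. The second round concentrates on the actions attacked at those thresholds.

**Algorithm 1: Two-round algorithm for robust AMDPs**

1. Draw $n$ samples from every pair.
2. For all caps $M\le4/\sigma$ and all $\theta\in\mathcal T$, compute $f^{M,\theta}$ and
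$$\omega^{M,\theta}(s,a)=\hat b_{s,a}\big(f^{M,\theta},\,f^{M,\theta}(s)+2\big).$$
3. Build a list $\mathcal L(s)$ for each state. For each such $M$ and each $\ell\in\{1,2,4,\ldots,2M\}$, let $\vartheta$ be the least threshold with $f^{M,\vartheta}(s)\le\ell$, if one exists. For $j=0,\ldots,L$, include $(M,2^{-j}\lceil2^j\vartheta\rceil)$ if its second entry is below one.
4. With an empty maximum taken as zero, draw
$$N(s,a)=\Big\lceil n\Big(1+\max_{(M,\theta)\in\mathcal L(s)}M\omega^{M,\theta}(s,a)\Big)\Big\rceil$$
fresh samples from each pair.
5. Return the output of the reduction on the fresh samples.

**Theorem 4.1.** *There is a universal constant $C$ such that the following hold for every nominal kernel, block size and budget.*

1. *The reduction with $N(s,a)=n$ satisfies, with probability at least $1-\delta$,*
$$g^{\hat\pi}\ge\hat g\ge g^*-C\sqrt{(H+R_*H^2)\,\iota/n}.$$
2. *Algorithm 1 uses at most $12SAn(L+1)^3$ samples. With probability at least $1-\delta$,*
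$$g^{\hat\pi}\ge\hat g\ge g^*-CL^2\sqrt{H\iota/n}.$$

For the lower bounds, take $k=A$. Let $\mathcal N_K$ be the least total sample size with which a $K$-round learner is $\epsilon$-optimal with probability at least $0.9$ on every instance of span at most $H$. We allow $K=\infty$.

**Theorem 4.2.** *Let $S\ge2$, $A\ge5$, $10\le H\le A/(2R)$ and $0<\epsilon\le1/80$. For a universal $c>0$,*

$$
\mathcal N_\infty\ge c\,\frac{SAH}{\epsilon^2},\qquad \mathcal N_1\ge c\,\frac{SAR_*H^2}{\epsilon^2}.
$$

*Together with Theorem 4.1, this gives*

$$
\boxed{\ \mathcal N_1=\tilde\Theta\Big(\frac{SA(H+\min\{R,1/R\}H^2)}{\epsilon^2}\Big),\qquad \mathcal N_K=\tilde\Theta\Big(\frac{SAH}{\epsilon^2}\Big)\quad(2\le K\le\infty).\ }
$$

**Remark 4.3.** Every instance has span at most $A/R$, so the upper restriction on $H$ loses only a factor of two. For $R$ of constant order, the quadratic dependence on the span is unavoidable in one round, and a second round saves a factor of order $H$.

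**Remark 4.4.** Neither procedure takes $H$ as an input. A bound on $H$ is needed only to choose $n$ for a prescribed accuracy. The returned value $\hat g$ is a valid lower confidence bound on the policy's robust gain for every $n$.

## 5. Related Work

### 5.1. Comparison with Prior Art

The table lists policy learning guarantees for TV sets with a common budget, without logarithmic factors.

| Work | Rectangularity | Chain assumption | Samples, divided by $SA/\epsilon^2$ |
|---|---|---|---|
| Roch et al. (2025) | $(s,a)$ | unichain | at most $\mathcal H^2$ |
| Yang et al. (2026) | $(s,a)$ | unichain | $H$ |
| Lu et al. (2026) | $(s,a)$ and $s$ | none | $H^2/p_\wedge^2$ |
| Theorem 4.1, one round | any block size | none | $H+R_*H^2$ |
| Theorem 4.1, two rounds | any block size | none | $H$ |

For $k=1$ we have $RH\le1$, and both of our bounds are linear in $H$. That rate is due to Yang et al. (2026), who also allow unequal radii and refine the bound using the nominal span. Our advance concerns shared budgets. There we improve the bound of Lu et al. (2026) by a factor $H/p_\wedge^2$, prove optimality and identify the number of rounds required. Their work also covers other divergences and transition-dependent rewards.

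### 5.2. Other Related Work

**Discounted robust MDPs.** Sample complexity bounds appear in Shi et al. (2023) and, for $s$-rectangular sets, in Clavier et al. (2024). Formula (1) uses the standard clipped dual of a TV ball (Iyengar, 2005). Comparing a sum of per-action attacks with the budget comes from the planning method of Ho et al. (2018).

**Non-robust MDPs and games.** The rate $\tilde\Theta(SAH/\epsilon^2)$ for non-robust AMDPs was attained by Zurek and Chen (2024). Our quadratic transformation is a form of the total variance argument of Azar et al. (2013), and our leave-one-out step adapts Agarwal et al. (2020). Selecting a scale by lower confidence bounds follows Zurek and Chen (2025). Zurek et al. (2025) use pessimism under average reward. Li et al. (2022) use adaptive sampling to improve on uniform sampling in Markov games.

## 6. Conclusion

For $s$-rectangular TV sets, robust average reward RL has the same minimax rate as non-robust RL once two sampling rounds are available. One round can be worse by a factor of the span. Our proofs use the TV geometry and a budget common to all states. They do not address the $\chi^2$ part of the theorem of Roch et al. (2025), and we have not optimized the logarithmic factors.

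# Appendix

We omit the indices $s,a,M$ when they are fixed. In particular, $e$ always means $e_M$, and we put $\kappa=e/M$. If $M$ is a cap, then $n\ge4000M$.

## 7. Preliminary Lemmas

**Proof of Lemma 3.1.** The adversary may mix every row, with weight $\sigma$, with a point mass at a minimizer of $h$. Therefore

$$
\min h\le\mathbf Th\le1+(1-\sigma)\max h+\sigma\min h,
$$

and $\mathbf{Sp}(\mathbf Th)\le1+(1-\sigma)\mathbf{Sp}(h)$. This bounds the span of every solution. It also shows that the continuous map $h\mapsto\mathbf Th-\min\mathbf Th$ preserves $[0,1/\sigma]^{\mathcal S}$, so Brouwer's theorem gives a solution $(g,h)$.

For any solution, the minimizing kernel holds every policy to gain at most $g$, by telescoping $h$. By the minimax theorem, some policy satisfies $\sum_a\pi(a|s)(r(s,a)+q_ah)\ge g+h(s)$ for all $s$ and $q\in\mathcal P_s$. Telescoping again gives $g^\pi\ge g$. Thus $g=g^*$. A solution of least span exists by compactness. ∎

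**Marked samples.** Fix $p=\mathsf P_s^a$, $f\ge0$ and $b\ge0$. Let $\nu\le p$ be a measure of mass $b\wedge1$ placed on the largest values of $f$. Draw $s'\sim p$ and *mark* it with probability $\nu(s')/p(s')$. Marks are used only in the analysis.

Let $X=X^b(f)$ equal zero on marked samples and $f(s')$ otherwise. Then $\Pr(X>t)=(p\{f>t\}-b)_+$, so

$$
\phi^b(f)=\mathbb EX=\min\{\mu f:\ 0\le\mu\le p,\ \|\mu\|_1=(1-b)_+\}.
$$

We use the following consequences.

- The map $\phi^b$ is monotone, positively homogeneous and superadditive.
- If $\mathrm{TV}(q,p)\le b$, then $qf\ge\phi^b(f)$. Equality is attainable when $\min f=0$.
- If $\psi$ is nondecreasing and $\psi(0)=0$, then $X^b(\psi(f))$ has the law of $\psi(X^b(f))$.
- For every $x\ge0$, $\phi^b(f)\ge p(f\wedge x)-bx$.

The *damage* is $\tau^b(f)=pf-\phi^b(f)=\int_0^\infty(p\{f>t\}\wedge b)\,dt$. It is monotone in $f$, concave in $b$, and at most $(b\wedge1)\|f\|_\infty$. Hence, for $b'\ge b>0$,

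$$
\phi^b(f)-\phi^{b'}(f)\le(b'-b)\,\frac{\tau^b(f)}b\le(b'-b)\|f\|_\infty. \tag{3}
$$

For $x\ge0$, let $D_x$ equal $(x-f(s'))_+$ on marked samples and $(f(s')-x)_+$ otherwise. Then

$$
f(s')\wedge x=X+x\,\mathbf 1\{\text{marked}\}-D_x. \tag{4}
$$

Write $\hat{\mathbb E}$ for the sample average and $U$ for the fraction of marked samples. For $f\in\mathcal G_M^{\mathcal S}$,

$$
\hat{\mathbb E}X>c\ge0\quad\Longrightarrow\quad\hat b(f,c)>U. \tag{5}
$$

Indeed, let $x>0$ be the largest possible value of $X$. Then $D_x=0$, and (4) gives $(\hat{\mathsf P}(f\wedge x)-c)/x=U+(\hat{\mathbb E}X-c)/x$.

**Lemma 7.1.** *(a) Suppose $\max_a\{r(s,a)+\phi_{s,a}^{b_a}(u)\}\ge\theta+u(s)$ for all $b\in B$. Then $(u,\theta)$ has a witness of mass exactly $R$ at $s$. In particular, $(h,g^*)$ has one at every state.*

*(b) If $b'\ge b$, $\|b\|_1=R$ and $\|b'\|_1=R+5\xi(b)$, then $\|b'\|_1\ge R+2\xi(b')$.*

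*Proof.* (a) Let $t_a=\sup\{t\ge0:r(s,a)+\phi_{s,a}^t(u)\ge\theta+u(s)\}$, with $\sup\emptyset=0$. If all block sums of $(t_a)$ were below $R$, increasing every coordinate slightly would contradict the hypothesis. So some block sum is at least $R$. Choose $b\le t$ of mass $R$ on that block, and use continuity of $\phi^t$ in $t$.

(b) Since $\beta\le\xi(b)$, we have $\xi(b')^2\le\xi(b)^2+5\beta\xi(b)\le6\xi(b)^2$. Finally, $2\sqrt6<5$. ∎

**Lemma 7.2.** *Fix $s$, a cap $M$, $f\in\mathcal G_M^{\mathcal S}$ and $b\in[0,1]^{\mathcal A}$, independently of the samples at $s$. For each action let $X=X^{b_a}(f)$ and $v=\mathbb E(X-f(s))^2$. With probability at least $1-An^2\exp(-\iota)$, all actions and all $x\in\mathcal G_M\setminus\{0\}$ satisfy*

$$
|\hat{\mathbb E}X-\mathbb EX|<\kappa v+e,\qquad \mathbb ED_x\le2\hat{\mathbb E}D_x+e, \tag{6}
$$

*and the vector $U=(U_a)_a$ satisfies*

$$
\big|\|U\|_1-\|b\|_1\big|\le\tfrac12\xi(b),\qquad \tfrac12\xi(b)\le\xi(U)\le\tfrac32\xi(b). \tag{7}
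$$

*Proof.* Let $|Z|\le M$ and $0<t\le1/M$. Chernoff's method and the bound $\exp(y)\le1+y+y^2$ for $|y|\le1$ give

$$
\hat{\mathbb E}Z\le\mathbb EZ+t\,\mathbb EZ^2+\iota/(tn)
$$

except with probability $\exp(-\iota)$. Apply this with $(Z,t)=(\pm(X-f(s)),\kappa)$, noting that $\iota/(\kappa n)=e/10$. Then apply it with $(Z,t)=(-D_x,1/(2M))$, noting that $D_x^2\le MD_x$. This proves (6).

Put $V(b)=\sum_anb_a/N(s,a)$. Both $\|U\|_1$ and $V(U)$ are sums of independent variables in $[0,1/n]$ with total variance at most $V(b)/n$. By Bernstein's inequality, each differs from its mean by at most

$$
\sqrt{2\iota V(b)/n}+\iota/n\le\xi(b)/2
$$

except with probability $2\exp(-\iota)$. It follows that $|\xi(U)^2-\xi(b)^2|\le\beta\xi(b)/2\le\xi(b)^2/2$, which gives (7). The total failure probability is at most $(A(2+Mn)+4)\exp(-\iota)\le An^2\exp(-\iota)$. ∎

**Data-dependent functions.** For $x\in\mathcal G_M$, let $f^{M,\theta,s,x}$ be the greatest grid function that equals $x$ at $s$ and for which every other positive state passes. This function does not depend on the samples at $s$.

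When $x=f^{M,\theta}(s)$, it dominates $f^{M,\theta}$. Monotonicity of the test at $s$ then makes it feasible, so it equals $f^{M,\theta}$.

There are at most $Sn^4$ tuples $(M,\theta,s,x)$. We may therefore apply Lemma 7.2 to all $f^{M,\theta}$, at all states, with up to $2An$ vectors $b$ determined by each tuple and its function. The total failure probability is at most $2SA^2n^7\exp(-\iota)=\delta/5$.

## 8. Proof of Theorem 3.5

On $[0,M]$ we have $1\le\Psi'\le1+20e\le2$. Let $X,m\in[0,M]$ and $v=\mathbb E(X-m)^2$. Then $\mathbb E\Psi(X)-\Psi(m)=\Psi'(m)(\mathbb EX-m)+10\kappa v$. So, for $\theta,r\in[0,1]$ and $z\ge0$,

$$
\mathbb EX-m\ge\theta-r-z\quad\Longrightarrow\quad\mathbb E\Psi(X)-\Psi(m)\ge\theta-r-20e-2z+10\kappa v. \tag{8}
$$

### 8.1. Part (a)

Let $f=f^{M,\theta}$ and $m=f(s)$. If some $c_a<0$, then $m<1$ and $r(s,a)>\theta+m\ge\theta+\Psi(m)-10e$. This proves (2) in the first case of the test.

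In the second case, let $I$ and $\hat b$ be as in Definition 3.3. For $a\in I$, let $b_a^0$ be the least $b\in[0,1]$ such that

$$
\mathbb EX^b(f)\le c_a+\kappa\,\mathbb E(X^b(f)-m)^2+e. \tag{9}
$$

It exists because both sides are continuous and $b=1$ qualifies. Put $b_a^0=0$ outside $I$. For each block, $b^0$ is determined by $f$, $\theta$ and the true model, so Lemma 7.2 applies as explained above.

Fix $a\in I$, and write $X=X^{b_a^0}(f)$ and $z=\kappa v+e$. If $b_a^0>0$, then (9) is an equality. In that case (6) gives $\hat{\mathbb E}X>c_a$, and (5) gives $\hat b_a>U_a$. If $b_a^0=0$, then $U_a=0$. Thus $\hat b\ge U$, and $\hat b_a=0$ implies $b_a^0=U_a=0$.

Define $\bar b=b^0+\hat b-U$. By (7) and the test,

$$
\|\bar b\|_1\ge\|\hat b\|_1-\xi(U)\ge\|\hat b\|_1-\xi(\hat b)\ge R. \tag{10}
$$

Now suppose $\hat b_a>0$, and put $x=\hat x_a$. By (1), (4), (6) and (9),

$$
x(\hat b_a-U_a)+\hat{\mathbb E}D_x=\hat{\mathbb E}X-c_a\le2z.
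$$

Both terms on the left are nonnegative, so (6) also gives $\mathbb EX\ge c_a-z$.

Apply (4) to $\Psi(f)$ at the level $\alpha_a=\Psi(x)\le2x$. Since $\Psi$ is 2-Lipschitz, (6) and (8) yield

$$
\begin{aligned}
\mathsf P_s^a(\Psi(f)\wedge\alpha_a)-\alpha_a\bar b_a
&\ge\mathbb E\Psi(X)-2\mathbb ED_x-2x(\hat b_a-U_a)\\
&\ge\mathbb E\Psi(X)-8z-2e\\
&\ge\Psi(m)+\theta-r(s,a)-32e .
\end{aligned}
$$

Hence every $b\in B$ satisfies

$$
r(s,a)+\phi_{s,a}^{b_a}(\Psi(f))-\Psi(m)-\theta+32e\ge\alpha_a(\bar b_a-b_a).
$$

Divide by $\alpha_a$ and sum over the support of $\hat b$, which contains that of $\bar b$. The right side is nonnegative by (10). This proves (2).

For an accepted pair, (2) holds at all states. Since $q_a\Psi(f)\ge\phi_{s,a}^{b_a}(\Psi(f))$ with $b_a=\mathrm{TV}(q_a,\mathsf P_s^a)$, telescoping gives $g^{\hat\pi}\ge\theta-32e$. Gains are nonnegative, so $g^{\hat\pi}\ge\hat g$. ∎

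### 8.2. Part (b)

Let $f$ be $\Psi(u)$ rounded down to $\mathcal G_M$. Fix a safe witness $b$ at $s$, and apply Lemma 7.2 to $f$ and $b\wedge1$.

For $b_a>0$, let $X=X^{b_a}(u)$, $v=\mathbb E(X-u(s))^2$ and $X'=X^{b_a}(f)$. The variable $X'$ has the law of $\Psi(X)$ rounded down, so $\mathbb E(X'-f(s))^2\le8v+2/n^2$. By (6) and (8),

$$
\hat{\mathbb E}X'-f(s)>\theta_0-r(s,a)-20e+10\kappa v-\frac1n-\kappa\Big(8v+\frac2{n^2}\Big)-e\ge\theta_0-r(s,a)-22e.
$$

Thus $\hat{\mathbb E}X'>c_a$ whenever $\theta\le\theta_0-22e$.

If some $c_a$ is negative, the state passes. Otherwise $\hat{\mathbb E}X'>0$ forces $b_a<1$, and (5) gives $\hat b\ge U$ on the block of $b$. By (7),

$$
\|U\|_1\ge R+\tfrac32\xi(b)\ge R+\xi(U).
$$

Since $\|\cdot\|_1-\xi(\cdot)$ is nondecreasing, the state passes.

If safe witnesses exist wherever $u>0$, then $f$ is feasible. Hence $f^{M,\theta}\ge f\ge u-1/n$.

If they exist everywhere, states with $f^{M,\theta}(s)=0$ also pass by monotonicity, so $(M,\theta)$ is accepted. Taking the largest such threshold gives $\hat g\ge\theta_0-54e-1/n\ge\theta_0-55e$. If there is no such threshold, the same bound follows from $\hat g\ge0$. ∎

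## 9. Proof of Theorem 4.1 Part 1

The argument works for any fixed sample sizes $N(s,a)\ge n$. Let $M$ be the power of two in $[2H,4H)$. Since $\hat g\ge0$, we may assume that the claimed error is less than $g^*\le1$. For large $C$, this makes $M$ a cap and the threshold $\theta_0$ below nonnegative.

At each state, take a witness $b$ of mass $R$ for $(h,g^*)$. We increase its mass by $5\xi(b)\le5(\sqrt{\beta R}+\beta)$.

If some $b_a\ge1$, put the entire increase on that action. This leaves its value $\phi^{b_a}(h)=0$ unchanged. Otherwise the support has at least $\max\{1,R\}$ actions, and we spread the increase equally.

By (3) and Lemma 7.1(b), the result is a safe witness for $(h,\theta_0)$, where

$$
\theta_0=g^*-5H\sqrt{\beta R_*}-5H\beta.
$$

Theorem 3.5 gives $g^{\hat\pi}\ge\hat g\ge\theta_0-55e_M$, which proves the claim. ∎

## 10. Proof of Theorem 4.1 Part 2

All functions $f^{M,\theta}$ and weights $\omega^{M,\theta}$ in this section come from the first round.

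### 10.1. The Number of Samples

**Lemma 10.1.** *For every state and block, $\sum_{a\in I}\omega^{M,\theta}(s,a)\le2R+2\beta$.*

*Proof.* Let $f=f^{M,\theta}$. If $f(s)=M$, the weights vanish. Otherwise, maximality implies that $s$ fails for $f+n^{-1}\mathbf 1_s$. On each block, the vector $\hat b$ of this failed test dominates the weights. It also satisfies

$$
\|\hat b\|_1<R+\xi(\hat b)\le R+\beta+\|\hat b\|_1/2.\qquad∎
$$

For $M\le4/\sigma$, it follows that $\sum_aM\omega^{M,\theta}(s,a)\le A(2M\sigma+2M\beta)\le9A$. Since $|\mathcal L(s)|\le(L+1)^3$, the two rounds use at most $12SAn(L+1)^3$ samples.

### 10.2. A Logarithmic Potential

The next lemma shows that large damage must come with either a large sampling weight or a positive drift of a bounded potential.

**Lemma 10.2.** *With probability at least $1-\delta/5$, the following holds for all $\theta$ and all caps $M$ with $\rho M\ge1$. Put*

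$$
f=f^{M,\theta},\qquad F=1+\rho f,\qquad W^{\theta}=\frac1\rho\log\frac{1+\rho M}{F}\in[0,L/\rho].
$$

*For every $(s,a)$ there is $y\ge0$ such that*

$$
\mathsf P_s^aW^\theta-W^\theta(s)\ge y-8L, \tag{11}
$$

$$
\tau_{s,a}^b(f)\le2M\omega^{M,\theta}(s,a)+8F(s)(1+y)\qquad\text{for all } b\le\rho. \tag{12}
$$

*Proof.* Apply Lemma 7.2 to all vectors with a single nonzero coordinate in $\{1/n,2/n,\ldots,1\}$. Write $m=f(s)$ and $\omega=\omega^{M,\theta}(s,a)$. Let $b^\circ$ be $1\wedge(2\omega+\beta)$ rounded up to a multiple of $1/n$. Since $\beta=e^2/M\le\rho/400$, Lemma 10.1 gives

$$
b^\circ\le2\omega+2\beta,\qquad b^\circ\le5\rho.
$$

Let $X=X^{b^\circ}(f)$ and $v=\mathbb E(X-m)^2$. If $b^\circ<1$, then (7) gives $U\ge\frac34b^\circ-\frac12\beta\ge\omega$. By (5), $\hat{\mathbb E}X\le m+2$. This also holds when $b^\circ=1$, since then $X=0$. By (6),

$$
\mathbb EX-m\le3+v/(8M). \tag{13}
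$$

Set $Y=(1+\rho X)/F(s)$ and $t_0=2m+1/\rho$. The inequality $Y-1-\log Y\ge(Y-1)^2/(2\max\{1,Y\})$ gives

$$
\frac{Y-1-\log Y}{\rho}\ge\frac{(X-m)^2}{2F(s)(1/\rho+\max\{X,m\})}\ge\frac1{4F(s)}\max\Big\{\frac{(X-m)^2}{M},\ (X-t_0)_+\Big\}.
$$

The last step uses $1/\rho\le M$ for the first term. For the second, it uses $2(X-m)\ge X+1/\rho$ when $X\ge t_0$.

Define $y=\mathbb E(X-t_0)_+/(8F(s))$. Bounding the maximum below by the average of its terms and using (13), we get

$$
-\frac1\rho\,\mathbb E\log Y\ge y+\frac{v}{8MF(s)}-\frac{\mathbb EX-m}{F(s)}\ge y-3.
$$

On unmarked samples, $W^\theta(s')-W^\theta(s)=-\rho^{-1}\log Y$. On marked samples, the left side is smaller by at most $L/\rho$. Marks have probability at most $5\rho$, so (11) follows.

Finally, $\mathsf P_s^a\{f>t\}\le\Pr(X>t)+b^\circ$. For $b\le\rho$, this gives

$$
\tau^b(f)\le bt_0+\mathbb E(X-t_0)_++Mb^\circ\le2F(s)+8F(s)y+2M\omega+1,
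$$

which proves (12). ∎

### 10.3. A Comparison Function from the First Round

Let $M$ be the power of two in $[2H,4H)$, so that $M\le4/\sigma$. If $\rho M<1$, then $R_*H\le1$, and Section 9 applied to the second round proves the result.

Assume from now on that $\rho M\ge1$, and put $\lambda=125e$. We may again assume that the claimed error is less than $g^*$. For large $C$, this ensures that $M$ and $16M$ are caps, that $2\lambda L^2\le1$, and that all thresholds below are nonnegative.

Since $\beta\le R/400$, in either round every vector $b$ of mass $R$ satisfies

$$
5\xi(b)\le6\sqrt{\beta R}\le R. \tag{14}
$$

Set $\eta=6H\sqrt{\beta/R}$. At a state with $h(s)>\eta$, take a witness $b$ of mass $R$ for $(h,g^*)$. Let $b'=(1+5\xi(b)/R)b$, using the first-round sample sizes. By (14), $(b_a'-b_a)H\le b_a\eta$. For $0<b_a\le1$, (3) gives

$$
\phi^{b_a'}((h-\eta)_+)\ge\phi^{b_a}(h)-(1-b_a)\eta-(b_a'-b_a)H\ge\phi^{b_a}(h)-\eta.
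$$

For $b_a>1$, the final bound holds because $\phi^{b_a}(h)=0$. Thus $b'$ is a safe witness for $((h-\eta)_+,g^*)$.

Let $\theta^*$ be the largest threshold at most $g^*-22e$, and let $f^*=f^{M,\theta^*}$. Theorem 3.5(b) gives $f^*\ge h-\eta-1$. Define

$$
u=\max\{h,\Psi(f^*)\},\qquad\bar\theta=\theta^*-32e.
$$

Then

$$
f^*\le u\le2f^*+\eta+1,\qquad u\le2M. \tag{15}
$$

Moreover, $(u,\bar\theta)$ has a witness of mass $R$ at every state. Where $u(s)=h(s)$, use the witness of $h$. Elsewhere $f^*(s)>0$, so (2) and Lemma 7.1(a) apply.

### 10.4. Safe Witnesses for the Second Round

Let $\theta_j=2^{-j}\lfloor2^j\theta^*\rfloor$ for $0\le j\le L$. Define

$$
W=\sum_{j=0}^LW^{\theta_j},\qquad\chi(x)=x+\lambda\big[(1+x)\log(1+x)-x\big],\qquad u'=\chi(u)+\lambda W.
$$

We have $0\le W\le2L^2/\rho$ and $1\le\chi'\le1+\lambda L\le2$ on $[0,2M]$. Hence $\chi(u)\le2u\le4M$ and $0\le u'\le5M$.

**Lemma 10.3.** *For the second-round sample sizes, $(u',\bar\theta-23\lambda L^2)$ has a safe witness at every state.*

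*Proof.* Fix $s$, and put $m=u(s)$. Let $b$ be a witness of mass $R$ for $(u,\bar\theta)$. Below, $a$ ranges over its support, and $N_a=N(s,a)$.

**Step 1: one of the thresholds $\theta_j$ was selected at $s$.** Let $\ell$ be the least power of two that is at least $\max\{1,m\}$. By (15), the corresponding threshold $\vartheta$ of Algorithm 1 exists and satisfies $\vartheta\le\theta^*$.

Take the least $j\ge0$ for which $[\vartheta,\theta^*]$ contains a multiple of $2^{-j}$. That multiple is unique. For $j=0$ this holds because $\theta^*<1$. For $j>0$, one of two consecutive multiples would contradict minimality. The multiple therefore equals both $\theta_j$ and $2^{-j}\lceil2^j\vartheta\rceil$.

With $f=f^{M,\theta_j}$, we obtain

$$
f\ge f^*,\qquad1+\rho f(s)\le1+\rho\ell\le2(1+\rho m),\qquad M\omega^{M,\theta_j}(s,a)\le N_a/n.
$$

Let $y_a$ be given by Lemma 10.2 for this threshold. Put

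$$
d_a=1+(b_a\wedge1)m+y_a,\qquad\tau_a=\tau_{s,a}^{b_a}(\chi(u)).
$$

By (15), $\chi(u)\le4f+2\eta+2$. If $b_a<1$, then $b_a\le\rho$, and (12) gives

$$
\tau_a\le4\tau_{s,a}^{b_a}(f)+b_a(2\eta+2)\le74\,\frac{N_a}n(1+\rho m)d_a+2b_a\eta. \tag{16}
$$

**Step 2: enlarging the witness.** We construct $b'\ge b$ with the same support such that

$$
\|b'\|_1=R+5\xi(b),\qquad\phi^{b_a'}(\chi(u))\ge\phi^{b_a}(\chi(u))-\lambda d_a. \tag{17}
$$

If some $b_a\ge1$, put the entire increase on that action at no cost. If some $\tau_a\le4b_a\eta$, put it on that action. By (3) and (14), the cost is at most $20\eta\xi(b)\le144\beta H\le\lambda$.

In the remaining case, (16) implies $0<\tau_a\le148(N_a/n)(1+\rho m)d_a$ for every $a$. By (3), we may increase each $b_a$ by up to $\lambda d_ab_a/\tau_a$. Let $\Gamma$ be the sum of these allowances. Then

$$
\sum_a\frac{nb_a}{N_a}\le148(1+\rho m)\frac\Gamma\lambda.
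$$

Since $\tau_a\le4Mb_a$ and $\|b\|_1=R$, we also have

$$
\Gamma\ge\frac\lambda{4M}\sum_ad_a\ge\frac{\lambda(1+Rm)}{4M}\ge\frac{\lambda(1+\rho m)}{4M}.
$$

Combining these bounds,

$$
\xi(b)^2\le\big(592\beta M+16\beta^2M^2\big)\frac{\Gamma^2}{\lambda^2}\le\frac{600}{125^2}\,\Gamma^2\le\frac{\Gamma^2}{25}.
$$

So $\Gamma\ge5\xi(b)$, and (17) can be met.

**Step 3: verifying the witness.** The convex function $\chi$ lies above its tangent at $m$. At zero, the gap is $\lambda(m-\log(1+m))$. The variable $X^{b_a}(u)$ is zero with probability at least $b_a\wedge1$. Therefore

$$
\begin{aligned}
\phi^{b_a}(\chi(u))-\chi(m)&\ge\chi'(m)(\bar\theta-r(s,a))+\lambda(b_a\wedge1)(m-\log(1+m))\\
&\ge\bar\theta-r(s,a)-2\lambda L+\lambda(b_a\wedge1)m.
\end{aligned}
$$

By (14), $b_a'\wedge1\le2\rho$. Summing (11) over the $L+1$ potentials gives

$$
\phi^{b_a'}(W)-W(s)\ge\mathsf P_s^aW-W(s)-4L^2\ge y_a-20L^2.
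$$

Use superadditivity of $\phi$, these two bounds and (17). The terms $(b_a\wedge1)m$ and $y_a$ cancel against $d_a$, leaving

$$
r(s,a)+\phi^{b_a'}(u')-u'(s)\ge\bar\theta-\lambda(1+2L+20L^2)\ge\bar\theta-23\lambda L^2.
$$

The witness is safe by Lemma 7.1(b). ∎

### 10.5. Summing Up the Results

Condition on the first round. This fixes $u'$ and the new sample sizes. Theorem 3.5, applied with cap $16M$, gives

$$
g^{\hat\pi}\ge\hat g\ge\bar\theta-23\lambda L^2-55e_{16M}\ge g^*-CL^2\sqrt{H\iota/n}.
$$

We used both parts of Theorem 3.5 in each round and Lemma 10.2 once. The total failure probability is at most $\delta$. ∎

## 11. Proof of Theorem 4.2

Put $\zeta=20\epsilon\le1/4$, $d=\lceil2R\rceil$ and $p_\pm=(1/2\pm\zeta)/H$. The assumptions give

$$
\sigma\le\frac1{2H},\qquad \frac Rd\le\frac12,\qquad d\le\max\{1,4R\}\le\frac A5.
$$

Both constructions have $S-1$ low states and a high state $y$ with reward one. Every action at $y$ leaves it with nominal probability $1/(2H)-\sigma$. The adversary can raise all these probabilities to $1/(2H)$, and cannot raise all of them further. We use the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws.

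### 11.1. Any Number of Rounds

**Instances.** Low states have reward zero. A departure from $y$ goes to a uniformly chosen low state. An action at a low state either moves to $y$ or stays in place.

At each low state $i$, designate $d$ *anchor* actions and $d$ disjoint groups of $w=\lfloor A/d\rfloor-1\ge4$ other actions. Group $j$ contains one unknown *good* action $a_{ij}$. The probability $p_a$ of moving to $y$ is:

- $p_-+R/d$ for an anchor;
- $p_+$ for a good action;
- $p_-$ for every other action.

Averaging over anchors and good actions shows that

$$
p^*:=\min_{b\in B}\max_a(p_a-b_a)_+\ge\frac1{2H}.
$$

The Bellman equation is solved by $H'\mathbf 1_y$, with $H'=1/(p^*+1/(2H))\le H$ and gain $g^*=1-H'/(2H)\ge1/2$.

**Near-optimal policies use many good actions.** Given $\pi$, let

$$
z_i=\sum_{j=1}^d\min\{\pi(a_{ij}|i),1/d\},
$$

and let $\bar z$ be the average over low states. The adversary can hold the exit probability of state $i$ to at most $p_-+2\zeta z_i/H$, by moving mass from $y$ back to $i$.

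If $d=1$, it spends everything on the anchor. If $d\ge2$, then $R/d>1/4\ge2\zeta/H$, and it first lowers each anchor to $p_+$. The remaining budget lowers the $d$ most heavily weighted anchors and good actions to $p_-$. Each of the other $d$ has weight at most $1/d$, so their total weight is at most $z_i$.

Let the adversary also make departures from $y$ uniform, with probability $1/(2H)$. By the renewal reward theorem and Jensen's inequality, the gain is at most $t/(1+t)$, where $t=1-2\zeta+4\zeta\bar z$. Hence

$$
g^\pi\le\frac12+\frac{t-1}4=\frac12-\zeta\Big(\frac12-\bar z\Big).
$$

An $\epsilon$-optimal policy has $\bar z\ge0.45$. If the good actions are independent and uniform in their groups, a successful learner therefore has $\mathbb E\bar z\ge0.4$.

**Change of measure.** Fix a group $(i,j)$ and the good actions of all other groups. Let $\mathbb P_a$ be the model in which $a$ is good in this group, and $\mathbb P_0$ the model in which none is. Stop the learner if it requests more than

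$$
T=\frac{wH}{12800\zeta^2}
$$

samples from the group. Since $\mathrm{kl}(p_-,p_+)\le16\zeta^2/H$, the chain rule, Pinsker's inequality and Cauchy–Schwarz give, for the stopped experiment,

$$
\frac1w\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{\frac{8T\zeta^2}{wH}}=\frac1{40}.
$$

Let $Z_a=\min\{1,d\,\pi(a|i)\}$ if the learner finishes without being stopped, and $Z_a=0$ otherwise. Put $\bar Z=w^{-1}\sum_aZ_a$. Changing measure to $\mathbb P_0$ and back gives

$$
\frac1w\sum_a\mathbb E_aZ_a\le\frac1w\sum_a\mathbb E_a\bar Z+\frac1{20}.
$$

Here $\bar Z$ is at most $d/w$ times the policy's weight on the group. With $N$ samples in total, at most $N/T$ groups exceed their limit. Averaging over groups and instances,

$$
0.4\le\mathbb E\bar z\le\frac1w+\frac1{20}+\frac N{(S-1)dT}.
$$

So $N\ge(S-1)dT/10$. Since $dw\ge A-2d\ge3A/5$, this is $\Omega(SAH/\epsilon^2)$.

### 11.2. One Round

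**Instances.** At each low state, one fixed action has reward $1/2$ and the others have reward zero. Consider a one-round design with $N$ samples. There are a low state $x$ and a set $J$ of $d$ zero-reward actions at $x$ whose expected total sample count is at most

$$
\frac{dN}{(S-1)(A-1)}.
$$

Define two instances, indexed by $\pm$. At $x$, actions in $J$ move to $y$ with probability $R/d+p_\pm$, and all remaining mass stays at $x$. Departures from $y$ go to $x$. At the other low states, every action moves to $x$ or $y$ with equal probability.

A Bellman solution has $h(x)=0$ and

$$
(g^*,h(y))=\Big(\frac12,\ H\Big)\ \text{ in instance }-,\qquad(g^*,h(y))=\Big(\frac{1/2+\zeta}{1+\zeta},\ \frac H{1+\zeta}\Big)\ \text{ in instance }+.
$$

No nominal transition enters another low state. The equation at such a state assigns it a bias between $h(y)(1/2-\sigma)-1\ge0$ and $h(y)/2$. So both spans are at most $H$.

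**A near-optimal policy identifies the instance.** Let $z=\pi(J|x)$. The adversary moves mass $R/d$ from $y$ to $x$ for each action in $J$, and mass $\sigma$ for each action at $y$. The resulting two-state chain gives

$$
g^\pi\le\frac12\pm\frac{z\zeta}{1+z(1\pm2\zeta)}.
$$

In instance $-$, the loss is at least $z\zeta/2$. In instance $+$, it is at least

$$
\frac{\zeta(1-z)}{(2+2\zeta)(1+z(1+2\zeta))}\ge\frac{\zeta(1-z)}{6.25}.
$$

An $\epsilon$-optimal policy thus has $z\le0.1$ in the first instance and $z>0.6$ in the second. The two laws of the learner's observations must be at TV distance at least $0.8$.

We have $R/d\le R/d+p_+\le0.6$. Pinsker's inequality therefore gives

$$
1.28\le\frac{dN}{(S-1)(A-1)}\,\mathrm{kl}\Big(\frac Rd+p_-,\frac Rd+p_+\Big)\le\frac{10d^2\zeta^2N}{(S-1)(A-1)RH^2}.
$$

Finally, $R/d^2\ge R_*/9$, so $N=\Omega(SAR_*H^2/\epsilon^2)$. ∎
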